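# Consistent Regression in Corrupted Linear Models up to the Sharp Corruption Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *corrupted observation model*, each row of a regression design receives independent additive noise with probability $\pi$. The error bound for influence weighted subsampling in this model has a bias term of order $\pi\sqrt p\,\|\beta\|$, which does not decrease with the sample size. We show that the bias can be removed with no knowledge of the corruption distribution, even when most rows are corrupted.

If thin slabs carry at most mass $a$ under the clean design, then uniformly consistent estimation is possible exactly when $\pi<1-a$. Below this threshold we obtain error of order $\sqrt{p/n}+\pi/\sqrt{\log(e+n\pi^2/p)}$, and we prove a lower bound of order $\sqrt{p/n}+\pi/\sqrt{\log n}$. Designs with bounded marginal densities tolerate every $\pi<1$. For small $\pi$ and corruptions of bounded variance, one pass over the data attains the upper bound.

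## 1 Introduction

Large regression datasets often mix accurately recorded rows with rows affected by measurement error. Least squares is then biased, and so are its randomized approximations. McWilliams, Krummenacher, Lučić and Buhmann [1] proposed to subsample rows of small influence. Their main result, Theorem 2 of [1], states for a subsample of size $n_{subs}$ that

$$
\|\hat\beta_{\rm IWS}-\beta\|\lesssim \frac1{\lambda}\left[\Big(\sigma_\epsilon\sigma_x+\frac{\pi\sigma_\epsilon}{\sigma_w+1}+\pi\|\beta\|\Big)\sqrt{\frac{p\log p}{n_{subs}}}+\pi\sqrt p\,\|\beta\|\right]. \tag{1}
$$

Here $\sigma_x,\sigma_w,\sigma_\epsilon$ are the scales of the design, the corruptions and the response noise, and $\lambda$ is a lower eigenvalue bound. The last term persists as $n\to\infty$. Once $\pi\gtrsim p^{-1/2}$, it is as large as the error of the zero estimator.

Later work on robust regression reduces this term to order $\pi\sigma_\epsilon$ for Gaussian data [2, 3]. These methods treat corrupted rows as arbitrary. In that generality a bias of this order is unavoidable, and nothing can be recovered once half of the rows are corrupted.

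Neither obstruction applies to the model of [1], because a corrupted row still contains a clean row as an independent summand. The actual obstruction is a property of the design: it may place so much mass on a hyperplane that part of it can be mistaken for corruption. We determine exactly when this prevents estimation.

**Outline and Contributions.** §2 defines the model and discusses earlier work. §3 describes the Fourier identities behind the two estimators of §4. In §5 we state three results.

- Theorem 1 replaces the bias in (1) by a term that has no factor $\sqrt p$ and vanishes as $n/p\to\infty$. It holds for every $\pi<1-a$ and every corruption distribution.
- Theorem 2 gives a one-pass algorithm for small $\pi$.
- Theorem 3 shows that the threshold $1-a$ is exact and that the logarithmic rate is unavoidable.

All proofs are in the Supplementary Information.

## 2 Statistical model

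We observe $n$ independent copies of $(z,y)\in\mathbb R^p\times\mathbb R$, where

$$
y=x^\top\beta+\epsilon,\qquad z=x+uw,\qquad u\sim{\rm Bernoulli}(\pi), \tag{2}
$$

and $x,w,\epsilon,u$ are independent. The laws of $x$, $w$ and $\epsilon$ are all unknown. We call a real variable $X$ *$s$-sub-Gaussian* if $\mathbb EX=0$ and $\|X\|_{L^k}\le s\sqrt k$ for all integers $k\ge1$.

**Definition 1 (Corrupted linear models).** Let $a\in(0,1)$ and $h\in(0,1]$. The class $\mathcal P=\mathcal P(\pi,a,h,\sigma,B)$ consists of the models (2) in which

- $\|\beta\|\le B$ and $\epsilon$ is $\sigma$-sub-Gaussian;
- for every unit vector $v$, the variable $v^\top x$ is $\frac12$-sub-Gaussian and
$$\sup_{c\in\mathbb R}\ \mathbb P(|v^\top x-c|\le h)\le a; \tag{3}$$
- $w$ has an arbitrary law.

The constant $\frac12$ fixes the units of $x$ so that $\|v^\top x\|_{L^4}\le1$. Since $w$ may have an atom at zero, $\pi$ need only be an upper bound on the corruption rate. We write $\Sigma_x=\mathbb Exx^\top$ and $\sigma_w^2=\sup_{\|v\|=1}\mathbb E(v^\top w)^2\in[0,\infty]$.

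Condition (3) restates the usual eigenvalue assumption with finer parameters. It implies $\Sigma_x\succeq(1-a)h^2I$. Conversely, if $\Sigma_x\succeq\lambda I$, the Paley–Zygmund inequality gives (3) with $h=\sqrt{\lambda/2}$ and $a=1-\lambda^2/32$. Thus every i.i.d. model of [1] with nonsingular $\Sigma_x$ belongs, after rescaling, to such a class. If all marginals $v^\top x$ have densities bounded by $D$, as for a Gaussian design, then (3) holds with $a=2Dh$, which can be made as small as we like.

The standard corrections for errors in variables use knowledge of the covariance of $w$ or of $x$ [4, 5]. Without it, the classical route to identification is non-normality of the design [6, 7]. For example, the phase function estimator of [8] requires an asymmetric design and symmetric errors. Our class includes Gaussian designs and asymmetric errors.

The closest quantitative results concern other contamination models. For location estimation with a minority of mean-shifted observations, Fourier methods give consistency [9, 10, 11]. We take from that work the idea of using frequencies of order $\sqrt{\log n}$. For regression with clean isotropic Gaussian covariates, Gaussian noise and a small fraction of contaminated responses, Diakonikolas, Gao, Kane, Pensia and Xie [12] obtain a minimax rate of the same form as ours. Their estimator relies on the tails of the uncorrupted covariates, which are not available in (2). To our knowledge, neither a threshold nor a uniform rate of consistency was known for (2).

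## 3 Fourier diagnostics for linear regression

### 3.1 Comparing two models

Let $\phi$, $f$ and $\psi$ be the characteristic functions of $x$, $\epsilon$ and $uw$. Then

$$
\Phi(s,t):=\mathbb Ee^{i(s^\top z+ty)}=\phi(s+t\beta)\,f(t)\,\psi(s). \tag{4}
$$

Suppose that two models with coefficients $\beta\neq\tilde\beta$ produce the same observations. Each factor in (4) is constant along certain directions, so differencing can remove the design and corruption factors of both models. This device comes from the Darmois–Skitovich theorem. What remains is the doubling equation of the Kac–Bernstein theorem (see [13] for both). It forces one noise law, say the second, to be a Gaussian convolution of the other.

Now cancel the first noise law from the residual $y-z^\top\beta$. In the first model, what is left has an atom of mass at least $1-\pi$. In the second, it contains the independent summand $\tilde x^\top(\tilde\beta-\beta)$, so its atoms have mass at most $a$. Hence $1-\pi\le a$. Our main technical step, Proposition 5, is a quantitative version of this argument that is free of the dimension and uses no moments of $w$.

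### 3.2 Residual phase

For a candidate $b$, let $r=y-z^\top b$. On clean data, with $t\|\beta-b\|$ small,

$$
\frac1t\,{\rm Im}\,\frac{\mathbb E[ze^{itr}]}{\mathbb E[e^{itr}]}\approx\Sigma_x(\beta-b).
$$

The left side is the score of functional least squares [14]. The unknown factor $f(t)$ cancels from it on corrupted rows as well as on clean ones. Corruptions therefore perturb it by order $\pi/t$ only, which suggests raising the frequency as the estimate improves.

## 4 Minimum distance and residual phase estimators

For laws on $\mathbb R^{p+1}$, let $d(P,Q)=\sup_H|P(H)-Q(H)|$, where $H$ ranges over halfspaces. We apply $d$ to models through the law of $(z,y)$, and write $P_n$ for the empirical law. The first estimator follows the minimum distance principle [15].

**Algorithm 1 (Minimum distance).** Choose any $\tilde P\in\mathcal P$ with $d(\tilde P,P_n)\le\inf_{Q\in\mathcal P}d(Q,P_n)+1/n$. Output its coefficient vector.

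The second estimator iterates the score of §3.2 and limits the effect of high-leverage rows. Let $\lambda\in(0,1]$ satisfy $\Sigma_x\succeq\lambda I$, let $M=\sqrt{8/\lambda}$, and let $\delta\in(0,1)$ be the failure probability. There are two variants. Each has a feature $F_v$, an effective corruption level $\rho$ and a sampling error $\eta$.

| Variant | $F_v(z)$ | $\rho$ | $\eta^2$ |
|---|---|---|---|
| clipped | $\max\{-M,\min\{M,v^\top z\}\}$ | $\pi$ | $(p+\log(1/\delta))/n$ |
| fast | $v^\top z\,\exp(-z^\top z/(2M^2p))$ | $\pi\min\{1+\sigma_w,\sqrt p\}$ | $p\log(e/\delta)/n$ |

**Algorithm 2 (Residual phase iteration).** Given an integer $N\ge1$, set $b=0$ and

$$
T_*=\frac{\sqrt N}{11\sigma},\qquad J=\Big\lceil\frac2\lambda\log\frac1\eta\Big\rceil,\qquad K=J+\Big\lceil\frac4\lambda\log_+\frac{96BT_*}{\lambda}\Big\rceil .
$$

For $j=K,K-1,\dots,1$:

1. Take $\lfloor n/(2j^2)\rfloor$ unused rows. Write $\hat{\mathbb E}$ for their average and put $r=y-z^\top b$.
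2. Put $T_j=T_*(1-\lambda/4)^{(j-J)_+}$. Choose $t\in\{T_j(1+l/N):1\le l\le N\}$ to maximize $|\hat{\mathbb E}e^{itr}|$.
3. Put $\Gamma(v)=t^{-1}\,{\rm Im}\big(\hat{\mathbb E}[F_v(z)e^{itr}]/\hat{\mathbb E}e^{itr}\big)$, or $0$ if the denominator vanishes.
4. Replace $b$ by $b+g$, where $g$ minimizes $\sup_{\|v\|=1}|\Gamma(v)-v^\top g|$.

Output $b$.

**Computational complexity.** In the fast variant $\Gamma$ is linear, so $g$ is an explicit weighted average of rows. Each row is used in at most one round, and the total cost is $O(n(p+N))$ operations. Below, $N=O(\log n)$. We do not claim polynomial running time for the clipped variant or for Algorithm 1.

## 5 Estimation error

We begin with the result that replaces (1).

**Theorem 1 (Estimation up to the threshold).** Suppose that $1-\pi-a\ge\gamma>0$, and let $\eta=\sqrt{(p+\log(1/\delta))/n}$. There are $c,C>0$, depending only on $\gamma$ and $h$, such that the following holds whenever $\eta^2\log^3(e+B/\sigma)\le c$. There is an estimator, depending only on $\delta$ and the parameters of $\mathcal P$, which under every model in $\mathcal P$ satisfies

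$$
\|\hat\beta-\beta\|\le C\left(\sigma\eta+\frac{(\sigma+B)\,\pi}{\sqrt{\log(e+\pi/\eta)}}\right) \tag{5}
$$

with probability at least $1-\delta$. If also $(1-\pi)^2-a\ge\gamma$, then $\sigma+B$ can be replaced by $\sigma$.

**Remark 1 (Variance and bias).** At the confidence level $\delta=p^{-O(1)}$ of [1], the first term is of order $\sigma\sqrt{p/n}$. The second takes the place of $\pi\sqrt p\|\beta\|$ and tends to zero as $n/p\to\infty$ with $\pi$ fixed. Neither term depends on the law of $w$.

**Remark 2 (A majority of corrupted rows).** Suppose that the marginals of $x$ have densities bounded by $D$. For any $\pi<1$ we may take $a=\gamma=(1-\pi)^2/2$ and $h=\min\{1,a/(2D)\}$. The bound then holds with $\sigma$ in place of $\sigma+B$. In particular, $\beta$ can be estimated consistently under a Gaussian design of unknown covariance with 99% of the rows corrupted.

**Theorem 2 (Residual phase iteration).** There are $c,C>0$, depending only on $\lambda$, such that the following holds for either variant of Algorithm 2 and any model in $\mathcal P$ with $\Sigma_x\succeq\lambda I$. Suppose that

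$$
\rho\le c,\qquad \eta^2\log^3(e+B/\sigma)\le c,\qquad 1\le N\le1+\tfrac14\log_{12}(1/\eta).
$$

Then, with probability at least $1-\delta$,

$$
\|\hat\beta-\beta\|\le C\sigma\,\frac{\rho+12^N\eta}{\sqrt N}. \tag{6}
$$

For $N=1+\lfloor\frac14\log_{12}\max\{1,\rho/\eta\}\rfloor$, the error is at most $C\sigma\big(\eta+\rho/\sqrt{\log(e+\rho/\eta)}\big)$.

The largest permitted $N$ requires no knowledge of $\pi$ or $\sigma_w$. It gives error of order $\sigma(\eta^{3/4}+\rho/\sqrt{\log(1/\eta)})$.

**Theorem 3 (Sharpness).** Let $n\ge p\ge2$ and $h\le c_0a$, where $c_0>0$ is a small absolute constant.

(a) If $\pi\ge1-a$, two models in $\mathcal P$ have the same law of $(z,y)$ and coefficient vectors at distance $\sqrt2B$.

(b) For every $\pi\in(0,1]$ and every estimator, there is a model in $\mathcal P$ under which, with probability at least $1/4$,

$$
\|\hat\beta-\beta\|\ge c_a\min\{\sigma,B\}\left(\sqrt{\frac pn}+\frac{\pi}{\sqrt{\log(en)}}\right).
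$$

Here $c_a>0$ depends only on $a$. In both parts $w$ can be taken symmetric and bounded, with $\sigma_w\le1$.

These models therefore also satisfy the sub-Gaussian assumptions of [1]. In (b), the bound on $\|w\|$ is of order $\log n$.

**Remark 3 (Optimality).** Theorems 1 and 3(a) locate the threshold exactly at $\pi=1-a$. For the rate, fix $\delta$ and let $B\asymp\sigma$. Any $B\ge\sigma$ is allowed when Theorem 2 or the last sentence of Theorem 1 applies. The upper and lower bounds then agree up to constants if $\pi\le\sqrt{p/n}$, or if $\pi\ge n^{\alpha}\sqrt{p/n}$ for some fixed $\alpha>0$. This covers every fixed $\pi<1-a$ when $n\ge p^{1+\alpha}$. Between the two ranges we leave a gap of at most $\sqrt{\log n}$. For $\sigma_w\le1$ and small $\pi$, the one-pass algorithm is optimal in the same sense.

The logarithmic rate is a worst case. The simulations in [1] use Gaussian corruptions, for which the one-pass algorithm converges faster.

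**Corollary 4 (Gaussian corruptions).** In the fast variant of Theorem 2, suppose also that $w\sim\mathcal N(0,\Sigma_w)$ with unknown $\Sigma_w\preceq I$. Put $\tau^2=\beta^\top\Sigma_w\beta$. Then $\rho$ in (6) can be replaced by $\pi\exp(-N\tau^2/(968\sigma^2))$.

For fixed $\tau>0$, the largest permitted $N$ thus gives a polynomial rate. If $\tau^2\ge968\sigma^2\log(1/\eta)$, then $N=1$ gives the clean-data rate $\sigma\eta$.

**Comparison with the fully corrupted setting.** When $\pi=1$ and all variables are Gaussian, $\beta$ is not identified [6]. This is why [4, 5] need side information. By Remark 2, any fixed positive fraction of clean rows can replace that information, even though we are not told which rows are clean.

## 6 Conclusions

The bias in the corrupted observation model can be removed precisely when the fraction of clean rows exceeds the mass that the design may place on a thin slab. For fixed $\pi$ below this threshold and $n\ge p^{1+\alpha}$, the minimax error is of order $1/\sqrt{\log n}$. Our results are theoretical, and the constants have not been optimized. We leave open the intermediate range in Remark 3 and the question of how closely efficient algorithms can approach the threshold.

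---

# Supplementary Information

SI.1 and SI.2 contain the two central estimates. SI.3 deduces the results of §5. Lemmas 7–10, which are used throughout, are proved in SI.4.

## SI.1 Stability of the regression coefficients

**Proposition 5 (Modulus of continuity).** Suppose that $1-\pi-a\ge\gamma>0$. There are $\kappa_0,C>0$, depending only on $\gamma$, such that for $0<\kappa\le\kappa_0$ any $P,\tilde P\in\mathcal P$ with $d(P,\tilde P)\le\kappa$ satisfy

$$
\|\beta-\tilde\beta\|\le\frac{C(\sigma+B)}{h\sqrt{\log(1/\kappa)}}.
$$

If $(1-\pi)^2-a\ge\gamma$, then $\sigma+B$ can be replaced by $\sigma$.

**Proof.** Rescale $y$ so that $\sigma+B=1$. Tildes denote quantities belonging to $\tilde P$. By symmetry, assume that $\nu:={\rm Var}(\tilde\epsilon)-{\rm Var}(\epsilon)\ge0$. We may also assume that $\Delta:=\tilde\beta-\beta\neq0$.

Put $L=\log(1/\kappa)$ and $T=\sqrt{c_*L}$. We will take $c_*$ small in terms of $\gamma$, and then $\kappa_0$ small, so that in particular $T\ge1$. The constants $C$ in Steps 1–3 depend on $\gamma$ but not on $c_*$. Lemma 7 gives, for every $\theta\in\mathbb R^{p+1}$,

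$$
\frac1T\int_{-T}^T|\Phi(t\theta)-\tilde\Phi(t\theta)|\,dt\le10\sqrt\kappa. \tag{7}
$$

We use the probability density $k_T(t)=T^{-1}(1-|t|/T)_+$. Its Fourier transform is $\hat k_T(s)=\sin^2(Ts/2)/(Ts/2)^2$, which lies in $[0,1]$ and equals $1$ at zero. For any real variable $Y$,

$$
\int\mathbb Ee^{itY}k_T(t)\,dt\ge\mathbb P(Y=0). \tag{8}
$$

If $Y$ is independent of $\tilde x$, then (3) and $\hat k_T(s)\le4/(Ts)^2$ give

$$
\int\tilde\phi(t\Delta)\,\mathbb Ee^{itY}k_T(t)\,dt=\mathbb E\hat k_T(\tilde x^\top\Delta+Y)\le a+\frac4{(Th\|\Delta\|)^2}. \tag{9}
$$

*Step 1: an identity for the noise laws.* Let

$$
\theta_1=(0,1),\qquad\theta_2=(-\beta,1),\qquad\theta_3=(\tilde\beta,-1),
$$

and put $\theta_I=\sum_{l\in I}\theta_l$ for $I\subseteq\{1,2,3\}$. Let $\Pi_e(t)$ and $\Pi_o(t)$ be the products of $\Phi(t\theta_I)$ over the sets $I$ of even and odd size, respectively.

In (4), the factor $\psi$ is invariant under translation along $\theta_1$, and the factor $\phi$ is invariant along $\theta_2$. Each therefore contributes equally to the two products. Writing $U$ for their joint contribution,

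$$
\Pi_e(t)=U(t)f(2t),\qquad \Pi_o(t)=U(t)f(t)^3f(-t).
$$

The same holds for $\tilde P$, by invariance along $\theta_1$ and $\theta_3$. Hence

$$
\Pi_e\tilde\Pi_o-\tilde\Pi_e\Pi_o=V\Psi G,\qquad G(t)=f(2t)\tilde f(t)^3\tilde f(-t)-\tilde f(2t)f(t)^3f(-t),
$$

where $V$ collects the eight design factors of $U\tilde U$ and $\Psi$ the eight corruption factors.

Each design factor is evaluated at $t$ times a vector of norm at most $3B$. So $V$ is the characteristic function of a $12$-sub-Gaussian variable. The function $\Psi$ is the characteristic function of a variable with an atom at zero of mass at least $q:=\gamma^8$. Telescoping the products and using (7),

$$
\frac1T\int_{-T}^T|V\Psi G|\le80\sqrt\kappa. \tag{10}
$$

*Step 2: removing the corruptions.* By (8), $|\Psi|\ge q/2$ on a subset of $[-T,T]$ of measure at least $qT/2$. By (10) and Markov's inequality, $|V\Psi G|\le320\sqrt\kappa/q$ outside a subset of measure at most $qT/4$. Thus $|VG|\le640\sqrt\kappa/q^2$ on a set of measure at least $qT/4$.

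The function $VG$ is a difference of characteristic functions of two $18$-sub-Gaussian variables. Apply Lemma 8(a) with $\mu=q/4$ and $k=\lfloor c_1L\rfloor$, where $c_1=1/(4\log(32/q))$. The condition on $k$ holds for small $c_*$ and $\kappa_0$. We obtain

$$
\sup_{[-T,T]}|VG|\le640q^{-2}\kappa^{1/4}+e^{-k}\le C\kappa^{c_1}. \tag{11}
$$

*Step 3: the noise laws nearly differ by a Gaussian factor.* From now on let $\mu=\gamma/8$ and $R=\tilde f/f$. Both noises are centred and $1$-sub-Gaussian. Taylor's theorem therefore gives an absolute constant $C_2\ge1$ such that

$$
|\log R(t)+\nu t^2/2|\le C_2|t|^3\qquad\text{for }|t|\le1/C_2.
$$

Let $m$ be the least integer with $2^m\ge4C_2T^3/\mu$. The function

$$
W(t)=\prod_{j=0}^m(Vf\tilde f)(2^{-j}t)
$$

is the characteristic function of a $28$-sub-Gaussian variable. By Lemma 8(b), $|W|\ge\omega:=e^{-CT^2}$ on a set $A\subseteq[-T,T]$ whose complement in $[-T,T]$ has measure at most $\mu T$.

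Fix $t\in A$ and write $t_j=2^{-j}t$. Every factor of $W(t)$ has modulus at most $1$, and hence at least $\omega$. For $1\le j\le m$, (11) gives

$$
\left|\frac{R(t_{j-1})}{R(t_j)^3\,\overline{R(t_j)}}-1\right|=\frac{|G(t_j)|}{|f(t_{j-1})|\,|\tilde f(t_j)|^4}\le\zeta:=C\kappa^{c_1}\omega^{-6}.
$$

We have $\omega=\kappa^{Cc_*}$ and $4^m\le CT^6$. We can therefore choose $c_*$, and then $\kappa_0$, so that

$$
4^m\zeta\le\mu/4\qquad\text{and}\qquad20\sqrt\kappa/\omega\le\mu.
$$

Let $\ell_m$ be the principal logarithm of $R(t_m)$. Working backwards, choose logarithms $\ell_{j-1}$ of $R(t_{j-1})$ with $|\ell_{j-1}-3\ell_j-\bar\ell_j|\le2\zeta$. The numbers $d_j=|\ell_j+\nu t_j^2/2|$ satisfy $d_{j-1}\le4d_j+2\zeta$. Thus

$$
d_0\le4^m(d_m+\zeta)\le C_2T^32^{-m}+\mu/4\le\mu/2.
$$

Since $\nu\ge0$, it follows that

$$
|R(t)-e^{-\nu t^2/2}|\le\mu\qquad(t\in A). \tag{12}
$$

*Step 4: comparing atoms.* By (4),

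$$
\Phi(t\theta_2)=f(t)\psi(-t\beta),\qquad\tilde\Phi(t\theta_2)=\tilde f(t)\tilde\phi(t\Delta)\tilde\psi(-t\beta).
$$

For $t\in A$, divide by $f(t)$ and use (12) to get

$$
\big|\psi(-t\beta)-\tilde\phi(t\Delta)e^{-\nu t^2/2}\tilde\psi(-t\beta)\big|\le\mu+\omega^{-1}|\Phi(t\theta_2)-\tilde\Phi(t\theta_2)|.
$$

Outside $A$ the left side is at most $2$. The product $e^{-\nu t^2/2}\tilde\psi(-t\beta)$ is a characteristic function. Integrating against $k_T$ and using (7)–(9), we find

$$
1-\pi\le a+\frac4{(Th\|\Delta\|)^2}+4\mu.
$$

As $4\mu=\gamma/2$, this gives $\|\Delta\|\le\sqrt{8/\gamma}/(hT)$, which is the first claim.

*The second claim.* Rescale instead so that $\sigma=1$. Inequalities (7)–(9) remain valid. The expression $\Phi(t\theta_2)\tilde\Phi(-t\theta_3)-\tilde\Phi(t\theta_2)\Phi(-t\theta_3)$ equals

$$
f(t)\tilde f(t)\Big[\psi(-t\beta)\tilde\psi(-t\tilde\beta)-\tilde\phi(t\Delta)\phi(-t\Delta)\tilde\psi(-t\beta)\psi(-t\tilde\beta)\Big].
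$$

By (7), the integral of its modulus against $k_T$ is at most $20\sqrt\kappa$. By Lemma 8(b), $|f\tilde f|\ge\omega=e^{-CT^2}$ outside a subset of $[-T,T]$ of measure at most $\mu T$. Choose $c_*$ and $\kappa_0$ so that $20\sqrt\kappa/\omega\le\mu$. Integrating the bracket against $k_T$ and using (8) and (9) yields

$$
(1-\pi)^2\le a+\frac4{(Th\|\Delta\|)^2}+3\mu.
$$

The conclusion follows as before. ∎

## SI.2 One round of residual phase iteration

Fix $b$, and put $\Delta=\beta-b$ and $r=y-z^\top b$. Let $\mathcal F$ consist of the constant function $1$ and all $F_v$ with $\|v\|=1$. For $F\in\mathcal F$, independence gives

$$
\mathbb E[F(z)e^{itr}]=f(t)\Big[(1-\pi)\,\mathbb E F(x)e^{itx^\top\Delta}+\pi\,\mathbb EF(x+w)e^{it(x^\top\Delta-w^\top b)}\Big]. \tag{13}
$$

Consider a round with $T_j=T\le T_*$. Let $\varrho$ be the supremum of the modulus of the second term in the bracket. Let $\kappa$ be the supremum of $|(\hat{\mathbb E}-\mathbb E)F(z)e^{itr}|$. Both suprema are over $F\in\mathcal F$ and the $N$ frequencies of the round.

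In the clipped variant $|F_v|\le M$. In the fast variant $|F_v(z)|\le\min\{|v^\top z|,M\sqrt p\}$. In both cases, therefore, $\varrho\le M\rho$.

**Lemma 6 (Contraction).** Suppose that $T\|\Delta\|\le\lambda/96$ and $M\rho+11^N\kappa\le\lambda^2/20000$. Then the updated vector $b^+$ satisfies

$$
\|\beta-b^+\|\le(1-\lambda/2)\|\Delta\|+48(\varrho+11^N\kappa)/T.
$$

**Proof.** At each frequency of the round, $\vartheta:=t\|\Delta\|\le\lambda/48$ and $|\mathbb Ee^{itx^\top\Delta}-1|\le\vartheta^2/2$. Since $\pi\le1/5$, (13) gives $|f(t)|/2\le|\mathbb Ee^{itr}|\le|f(t)|$. By Lemma 9, the selected frequency satisfies

$$
|f(t)|\ge11^{-N}-2\kappa\ge11^{-N}/2.
$$

Put $\zeta=\vartheta^2+2\varrho+4\cdot11^N\kappa$, so that $\zeta\le1/2$. Divide the numerator and denominator in $\Gamma(v)$ by $(1-\pi)f(t)$. By (13), the denominator is then within $\zeta$ of $1$. Since $\mathbb E|F_v(x)|(x^\top\Delta)^2\le\|\Delta\|^2$, the numerator is within $\zeta$ of

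$$
\mathbb EF_v(x)+it\,\mathbb E[F_v(x)x^\top\Delta].
$$

This number has modulus at most $2$, so the ratio is within $6\zeta$ of it. Taking imaginary parts,

$$
|\Gamma(v)-\mathbb E[F_v(x)x^\top\Delta]|\le6\zeta/t.
$$

The difference $|F_v(x)-v^\top x|$ is at most $|v^\top x|^3/M^2$ in the clipped variant and at most $|v^\top x|\,\|x\|^2/(2M^2p)$ in the fast variant. Hölder's inequality and the fourth moment bound give, in both cases,

$$
|\Gamma(v)-v^\top\Sigma_x\Delta|\le\|\Delta\|/M^2+6\zeta/t.
$$

The minimizer $g$ approximates $\Gamma$ at least as well as $\Sigma_x\Delta$ does. Hence $\|g-\Sigma_x\Delta\|\le\lambda\|\Delta\|/4+12\zeta/t$. The claim follows from $\|I-\Sigma_x\|\le1-\lambda$, $12\vartheta^2/t\le\lambda\|\Delta\|/4$ and $t\ge T$. ∎

## SI.3 Proof of main theorems

**Proof of Theorem 2.** Constants here depend only on $\lambda$. We have $K\le C(\log(1/\eta)+\log(e+B/\sigma))$. By decreasing $c$, we can therefore make $\eta^2K^3$ as small as we wish. Since $\eta^2\ge1/n$, round $j$ then has at least $n/(4j^2)$ rows. The rounds use fewer than $n$ rows in total.

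Condition on the earlier rounds and apply Lemma 10(b) at each frequency of round $j$, with failure probability $\delta/(2Nj^2)$. With probability at least $1-\delta$, the deviations $\kappa_j$ of all rounds satisfy $\kappa_j\le C\eta j\sqrt{\log(eNj)}$. Since $12^N\le12\eta^{-1/4}$, this implies

$$
11^N\kappa_j\le C\,12^N\eta j^{9/8}\le C(\eta^2K^3)^{3/8}.
$$

For small $c$, the second hypothesis of Lemma 6 thus holds in every round.

The first hypothesis holds in round $K$ because $T_KB\le\lambda/96$. If it holds in round $j$, the lemma gives

$$
T_j\|\beta-b^+\|\le\Big(1-\frac\lambda2\Big)\frac\lambda{96}+\frac{48\lambda^2}{20000}\le\Big(1-\frac\lambda4\Big)\frac\lambda{96}.
$$

As $T_{j-1}\le T_j/(1-\lambda/4)$, it also holds in round $j-1$.

In the last $J$ rounds $T_j=T_*$. Iterating Lemma 6 over these rounds,

$$
T_*\|\hat\beta-\beta\|\le(1-\lambda/2)^J+C\sum_{j=1}^J(1-\lambda/2)^{j-1}\big(\varrho_j+12^N\eta j^{9/8}\big)\le C\Big(\max_{j\le J}\varrho_j+12^N\eta\Big). \tag{14}
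$$

Together with $\varrho_j\le M\rho$, this proves (6). For the stated choice of $N$, we have $N\asymp\log(e+\rho/\eta)$ and $12^N\eta\le12\max\{\eta,\rho\}$, which gives the last claim. ∎

**Proof of Theorem 1.** Take $\lambda=\gamma h^2\le(1-a)h^2$, and let $c'$ be the constant $c$ of Theorem 2. If $\pi\le c'$, the clipped variant gives (5) with $\sigma$ in place of $\sigma+B$.

If $\pi>c'$, use Algorithm 1. By Lemma 10(a), with probability at least $1-\delta$, every admissible choice of $\tilde P$ satisfies

$$
d(P,\tilde P)\le2d(P,P_n)+1/n\le C\eta.
$$

For small $c$, Proposition 5 applies with $\kappa=C\eta$. Both claims follow, because

$$
\frac1{\sqrt{\log(1/\kappa)}}\le\frac{C}{\sqrt{\log(e+1/\eta)}}\le\frac{C\pi}{c'\sqrt{\log(e+\pi/\eta)}}.\qquad∎
$$

**Proof of Theorem 3(a).** Let $k=\lceil1/a\rceil$. Let $\chi$ be zero with probability $a$, and otherwise uniform on $\{\pm1/k,\pm2/k,\dots,\pm1\}$. Let $\chi'$ be a copy of $\chi$ and let $g_1,g_3,\dots,g_p$ be standard normal, all independent. For a small absolute constant $c$, define

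$$
x^\pm=c(g_1\mp\chi,\ \chi,\ g_3,\dots,g_p),\qquad (uw)^\pm=c(\pm\chi',\ \chi',\ 0,\dots,0),\qquad\beta^\pm=\tfrac B{\sqrt2}(1,\pm1,0,\dots,0).
$$

The corruption is nonzero with probability $1-a\le\pi$, so it has the required form. Use the same noise $\epsilon$ in both models. Then $y=cBg_1/\sqrt2+\epsilon$ in both, and exchanging $\chi$ with $\chi'$ turns $z^+$ into $z^-$. The observed laws coincide.

The sub-Gaussian condition holds for small $c$, so it remains to check (3). For a unit vector $v$, the variable $v^\top x^\pm/c$ is the sum of $(v_2\mp v_1)\chi$ and an independent normal variable of variance $1-v_2^2$.

- If $|v_2\mp v_1|\ge1/4$, the atoms of the first summand are at least $a/8$ apart, and each has mass at most $a$. Conditioning on the normal summand gives (3) when $2h<ca/8$.
- Otherwise $1-v_2^2\ge1/4$. The normal density then bounds the probability in (3) by $2h/c\le a$. ∎

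**Proof of Theorem 3(b).** The term $\min\{\sigma,B\}\sqrt{p/n}$ is the classical lower bound for a Gaussian design with Gaussian noise and $w=0$ (see [18, Ch. 15]). It suffices to prove the second term. We use moment matching by duality and a Hermite expansion, as in [16]. The additional task is to realize the perturbation by corruptions that are independent of the design.

Let $k=\lceil C_3/a^2\rceil$, $\alpha=c_3\pi/k$, $m=\lceil2\log_2(4kn)\rceil$ and $\theta=\alpha/(8\sqrt m)$. Here $C_3$ is a large and $c_3$ a small absolute constant. For a signed measure, $\|\cdot\|$ is the total variation norm.

*Step 1: moment matching.* Let $Q$ be a real polynomial of degree at most $m$ with $|Q(s)|\le e^{s^2}$ on $[-\sqrt m,\sqrt m]$. The polynomial $Q(s)(1-s^2/m)^m$ has degree at most $3m$ and is bounded by $1$ on this interval. By Bernstein's inequality [17], its derivative is at most $3m/\sqrt{m-s^2}\le4\sqrt m$ in modulus for $|s|\le1/2$. For such $s$, the factor $(1-s^2/m)^m$ is at least $3/4$ and its derivative is at most $1$ in modulus. Hence $|Q'|\le8\sqrt m$ on $[-1/2,1/2]$, and $|Q(\theta)-Q(0)|\le\alpha$.

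The Hahn–Banach and Riesz theorems now give a signed measure $E$ on $[-\sqrt m,\sqrt m]$ with $\int e^{s^2}d|E|\le\alpha$, such that the moments of $\Xi=\delta_\theta-\delta_0-E$ of orders $0,\dots,m$ vanish. The higher moments satisfy

$$
|\Xi_j|\le3\sup_s|s|^je^{-s^2}=3\big(j/(2e)\big)^{j/2}.
$$

Let $\varphi$ be the standard normal density. The Cauchy–Schwarz inequality and the Hermite expansion give

$$
\|\varphi*\Xi\|^2\le\int\frac{(\varphi*\Xi)^2}{\varphi}=\sum_{j>m}\frac{\Xi_j^2}{j!}\le9\cdot2^{-m}. \tag{15}
$$

*Step 2: the corruption laws.* Let $\chi$ take the values $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$. For $j\in\{0,1\}$, let $\mu_j$ be the law of $(j\theta\chi,\chi)$ on $\mathbb R^2$. Let $\mathcal G=\mathcal N(0,1)\otimes\delta_0$ and

$$
D=\tfrac18(E\otimes\delta_1+\check E\otimes\delta_{-1}),
$$

where $\check E$ is the reflection of $E$. By (15), $\|\mathcal G*(\mu_1-\mu_0-D)\|\le2^{-m/2}$.

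The norm $\|\mu\|_*=\int e^{|s_1|+|s_2|}d|\mu|$ is submultiplicative under convolution, and $\|D\|_*\le e^{5/4}\alpha/4\le\alpha$. Since $\|\frac43\mu_0-\delta_0\|_*=e/3<1$, the Neumann series gives a convolution inverse of $\mu_0$ with $\|\mu_0^{-1}\|_*\le15$. The measure $H=\mu_0^{-1}*D$ is symmetric, has total mass zero, and satisfies $\|H\|_*\le15\alpha\le1/2$. Define

$$
\nu_1=(1-\|H\|)\sum_{l\ge0}|H|^{*l},\qquad\nu_0=\nu_1*(\delta_0+H).
$$

Both are symmetric and have total mass one. Both are nonnegative, because

$$
\nu_0\ge\nu_1*(\delta_0-|H|)=(1-\|H\|)\delta_0.
$$

Moreover $\mu_1*\nu_1-\mu_0*\nu_0=(\mu_1-\mu_0-D)*\nu_1$. By telescoping,

$$
\big\|\mathcal G*(\mu_1*\nu_1)^{*k}-\mathcal G*(\mu_0*\nu_0)^{*k}\big\|\le k2^{-m/2}\le\frac1{4n}. \tag{16}
$$

Also $\|\nu_j-\delta_0\|_*\le C\alpha$, so $\|\nu_j^{*k}-\delta_0\|_*\le(1+C\alpha)^k-1\le\pi$ for small $c_3$. Therefore $\nu_j^{*k}$ is the law of $u\xi^{(j)}$, where $\xi^{(j)}$ is independent of $u$ and has the probability law $\delta_0+(\nu_j^{*k}-\delta_0)/\pi$. In particular $\mathbb Ee^{\|\xi^{(j)}\|_1}\le2$.

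*Step 3: the two models.* Let $S$ be a sum of $k$ independent copies of $\chi$. Independently, let $g,g'\sim\mathcal N(0,2)$ and $g_3,\dots,g_p\sim\mathcal N(0,1)$. For a small absolute constant $c$, put $s_0=c^2\min\{\sigma,B\}$ and define model $j\in\{0,1\}$ by

$$
x=c\big(g+j\theta S,\ S/\sqrt k,\ g_3,\dots,g_p\big),\qquad w=c\big(\xi_1^{(j)},\ \xi_2^{(j)}/\sqrt k,\ 0,\dots,0\big),
$$

$$
\beta^{(j)}=(s_0/c)\big(1,\ -j\theta\sqrt k,\ 0,\dots,0\big),\qquad\epsilon=s_0g'.
$$

Since $\theta\sqrt k\le1/2$, the sub-Gaussian conditions and the bounds $\|\beta^{(j)}\|\le B$ and $\sigma_w\le1$ hold for small $c$. Each unit marginal of $x$ is a linear combination of $S/\sqrt k$ and an independent standard normal variable, with at least one coefficient bounded away from zero. The Berry–Esseen theorem or the normal density therefore bounds the probability in (3) by $C(h+k^{-1/2})\le a$. Both models belong to $\mathcal P$.

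In both models $y=s_0(g+g')$. We can write $g=y/(2s_0)+(g-g')/2$, where $(g-g')/2$ is standard normal and independent of $y$. Thus $(z,y)$ is the same function, in the two models, of $(y,g_3,\dots,g_p)$ and an independent vector with law $\mathcal G*(\mu_j*\nu_j)^{*k}$. By (16), the probabilities of any event under the two observed laws differ by at most $1/(8n)$.

Finally, replace $\xi^{(j)}$ by zero when $\|\xi^{(j)}\|_1>\log(32n)$. This makes $w$ bounded and changes probabilities under each model by at most $1/(16n)$. For samples of size $n$, the probabilities of any event then differ by at most $1/4$. By Le Cam's two-point argument, under one of the two models the error is at least

$$
\tfrac12\|\beta^{(1)}-\beta^{(0)}\|=\frac{s_0\theta\sqrt k}{2c}\ge c_a\min\{\sigma,B\}\frac{\pi}{\sqrt{\log(en)}}
$$

with probability at least $3/8$. ∎

**Proof of Corollary 4.** By (14), it suffices to bound $\varrho_j$ for $j\le J$. Put $\tau_b^2=b^\top\Sigma_wb$. In the fast variant each $F\in\mathcal F$ is entire. Shifting the Gaussian integral gives

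$$
\mathbb E_w\big[F(x+w)e^{-itw^\top b}\big]=e^{-t^2\tau_b^2/2}\,\mathbb E_wF(x+w-it\Sigma_wb).
$$

Since $\|\Sigma_wb\|\le\tau_b$ and $M^2\ge8$, for real $z$ we have

$$
|F_v(z-it\Sigma_wb)|\le(|v^\top z|+t\tau_b)e^{t^2\tau_b^2/16}.
$$

The second term in the bracket of (13) is therefore at most $C\pi e^{-t^2\tau_b^2/4}$ in modulus. In these rounds $t\tau\le t\tau_b+t\|\Delta\|\le t\tau_b+1$, so $t^2\tau_b^2\ge t^2\tau^2/2-1$. As $t^2\ge N/(121\sigma^2)$, we get $\varrho_j\le C\pi\exp(-N\tau^2/(968\sigma^2))$. ∎

## SI.4 Supporting inequalities

**Lemma 7 (From distribution functions to characteristic functions).** Suppose that the distribution functions of two laws on $\mathbb R$ differ by at most $\kappa$. Then their characteristic functions satisfy $T^{-1}\int_{-T}^T|g-\tilde g|\le10\sqrt\kappa$ for every $T>0$.

**Proof.** Let $\Xi$ be the difference of the two laws and let $Z\sim\mathcal N(0,T^2)$. Then

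$$
\mathbb E|g(Z)-\tilde g(Z)|^2=\iint e^{-T^2(s-s')^2/2}\,d\Xi(s)\,d\Xi(s').
$$

For fixed $s'$, the integrand is an average of indicators of intervals, so the inner integral has modulus at most $2\kappa$. Since $\|\Xi\|\le2$, the double integral is at most $4\kappa$. The density of $Z$ is at least $1/(5T)$ on $[-T,T]$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 8 (Propagation of smallness).** Let $g$ be the characteristic function of an $s$-sub-Gaussian variable, or a difference of two such functions. Let $0<\mu\le1$ and $T\ge1$.

(a) Suppose that $|g|\le\omega$ on a subset of $[-T,T]$ of measure at least $\mu T$. Then, for every integer $k\ge(240sT/\mu)^2$,
$$\sup_{[-T,T]}|g|\le(8/\mu)^k\omega+e^{-k}.$$

(b) If $g(0)=1$, then $|g|\ge e^{-CT^2}$ on $[-T,T]$ outside a set of measure at most $\mu T$, where $C$ depends only on $s$ and $\mu$.

**Proof.** The Remez inequality [17] states that $\sup_I|Q|\le(4|I|/|A|)^k\sup_A|Q|$ for a real polynomial $Q$ of degree at most $k$, an interval $I$ and a measurable set $A\subseteq I$ of positive measure. It extends to complex coefficients by taking real parts of unimodular multiples.

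Since $|g^{(k)}|\le2(s\sqrt k)^k$, the Taylor polynomial of $g$ of degree $k-1$ is within $r_k=2(esT/\sqrt k)^k$ of $g$ on $[-T,T]$. Hence

$$
\sup_{[-T,T]}|g|\le(8/\mu)^k(\omega+r_k)+r_k\le(8/\mu)^k\omega+4(4e)^{-k},
$$

which proves (a). For (b), take the smallest permitted $k$ and $\omega=\frac12(\mu/8)^k$. If $|g|\le\omega$ on a set of measure $\mu T$, then (a) would give $1\le\frac12+e^{-1}$, which is false. ∎

**Lemma 9 (A usable frequency on a short grid).** Let $f$ be the characteristic function of a $\sigma$-sub-Gaussian variable, and let $0<T\le\sqrt N/(11\sigma)$. Then

$$
\max_{1\le l\le N}|f(T(1+l/N))|\ge2\cdot11^{-N}.
$$

**Proof.** Interpolate $f$ at the $N$ grid points and evaluate the interpolant at zero. By the Hermite–Genocchi formula, the error is at most

$$
\frac{(\sigma\sqrt N)^N(2T)^N}{N!}\le\Big(\frac{2e\sigma T}{\sqrt N}\Big)^N\le\frac12.
$$

Since $f(0)=1$, the interpolant has modulus at least $1/2$ at zero. The absolute values of the Lagrange weights at zero sum to at most

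$$
\sum_{l=1}^N\frac{(2N)^{N-1}}{(l-1)!\,(N-l)!}=\frac{(4N)^{N-1}}{(N-1)!}\le\frac{(4e)^N}4\le\frac{11^N}4.
$$

The claim follows. ∎

**Lemma 10 (Uniform deviations).** Each of the following holds with probability at least $1-\delta$, for an absolute constant $C$.

(a) $d(P,P_n)\le C\sqrt{(p+\log(1/\delta))/n}$.

(b) For fixed $b$ and $t$, and a batch of $m$ rows, $\sup_{F\in\mathcal F}|(\hat{\mathbb E}-\mathbb E)F(z)e^{itr}|$ is at most $CM\sqrt{(p+\log(1/\delta))/m}$ in the clipped variant, and at most $CM\sqrt{p\log(e/\delta)/m}$ in the fast variant.

**Proof.** On any $m$ points, the Rademacher average of a class of sets of VC dimension $D$ is at most $C\sqrt{D/m}$ [18, Ch. 5]. Halfspaces in $\mathbb R^p$ have VC dimension $p+1$. Symmetrization and the bounded differences inequality give (a).

For the clipped variant, write $F_v(z)=\int_{-M}^M\mathbf 1\{v^\top z>s\}\,ds-M$. After symmetrization, the contraction principle removes the multipliers $\cos(tr)$ and $\sin(tr)$. The expected supremum is therefore at most $CM\sqrt{p/m}$. Changing one row changes the supremum by at most $2M/m$.

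For the fast variant, the supremum over $v$ is at most the norm of a centred average of independent vectors in $\mathbb C^p$, each of norm at most $M\sqrt p$ before centring. Including $F=1$, the expected supremum is at most $2M\sqrt{p/m}$. Changing one row changes the supremum by at most $2M\sqrt p/m$.

In both cases the bounded differences inequality gives (b). ∎
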